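# Hiding Functions of Independent Inputs Can Take Exponentially Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two users compute a function over a public channel and wish to hide a second function of their inputs from an eavesdropper. Kurri and Prabhakaran showed that this can require interaction. We show that it can require exponentially many rounds, even if the inputs are independent and uniform, block codes with vanishing block error are allowed, and a small constant leakage is tolerated. There is an absolute constant $\epsilon_0>0$ with the following property. For every $\delta>0$ and all large $\ell$, some problem with $\ell$-bit inputs and a Boolean output can be solved with a leakage of at most $\delta$ bits per instance, but every code with at most $2^{c_\delta\ell}$ rounds leaks at least $\epsilon_0$. A similar bound holds for privacy against the users. For independent inputs the exponential order is optimal: $2^{O(\ell)}$ rounds always come within any fixed positive constant of the least leakage.

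## I. Introduction

Secure computation limits what a conversation reveals about the data of its participants. Often only some attributes of the data are sensitive. Kurri and Prabhakaran [1] studied the resulting problem, in which Alice and Bob compute one function of their inputs and hide another, either from each other or from an eavesdropper. They gave a problem with independent uniform inputs that can be solved securely in two rounds, but not with simultaneous messages [1, Example 3].

We ask how far this separation can be pushed. If the inputs have $\ell$ bits, how many rounds may be needed to bring the leakage close to its least possible value?

Tyagi et al. [2] and Tyagi [3] studied the eavesdropper model when the hidden function is one of the computed functions. If the mutual information of the inputs exceeds the entropy of the hidden function, no interaction is needed [2], [1, Theorem 3]. When the entire inputs are to be hidden from the other user, Kushilevitz [4] showed that perfect privacy can take exponentially many rounds. Feigenbaum et al. [5] and Ada et al. [6] studied approximate privacy. For Vickrey auctions, the exponential cost persists in the worst case but not on average over uniform inputs. Basu et al. [7] gave randomized functions of two bits with arbitrarily large round complexity under perfect security.

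For information cost, the benefit of further rounds was studied by Ma and Ishwar [8] and Braverman et al. [9]. Braverman and Schneider [10] proved that $(N/\epsilon)^{O(N)}$ rounds come within $\epsilon$ of the optimum for a function table of size $N$. They also pointed out the lack of lower bounds in terms of $N$. Golowich and Sudan [11] obtained round separations for amortized key generation from pointer chasing, whose input length exceeds the number of rounds. For independent inputs, protocols can be compressed to near their information cost [12], [13], but compression need not preserve *which* information is revealed. We know of no earlier round lower bound for independent inputs that is superpolynomial in the input length and tolerates constant Shannon leakage.

We prove the following.

- For independent uniform $\ell$-bit inputs and any fixed $\delta>0$, leakage $\delta$ may be achievable while leakage below an absolute constant takes $2^{\Omega_\delta(\ell)}$ rounds (Theorem 1). If the inputs may be slightly correlated, the problem can be made asymptotically securely computable in the sense of [1] (Corollary 1).
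- For independent inputs, $(2^\ell/\epsilon)^{O(1)}$ rounds come within $\epsilon$ of the least leakage. Moreover, $(\ell/\epsilon)^{O(1)}$ rounds come within $\epsilon$ of the leakage of any deterministic zero-error protocol for one instance (Theorem 2). So deterministic protocols, such as those of [4] and [1, Theorem 1], cannot give our separation.
- The separation also holds for privacy against the users (Theorem 3).

Our proof uses small-bias codes [14], Burkholder's martingale inequalities [15] and assignment testers [16]. Hiding a query by permuting colors is due to Goldreich et al. [17], and Feige and Kilian [18] used zero knowledge in a related way. Our analysis of repeated tests borrows blank questions from [19] and conditioning arguments from [20].

## II. Privacy Against an Eavesdropper

### A. Setting and Results

Alice and Bob observe $X^n$ and $Y^n$, where the pairs $(X_t,Y_t)$ are i.i.d. on finite alphabets. The inputs are *$\ell$-bit* if both alphabets have size at most $2^\ell$. Let $F_t=f(X_t,Y_t)$ and $G_t=g(X_t,Y_t)$. Alice speaks in odd rounds and Bob in even rounds. They have private randomness, and their messages come from arbitrary finite sets. The transcript is $M$. Logarithms are binary, and $h$ is the binary entropy function.

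Let $L_r$ be the infimum of all $\lambda$ such that, for every $\epsilon>0$, there are a block length $n$ and an $r$-round protocol with
$$P(\text{both users output }F^n)\ge 1-\epsilon,\qquad I(M;G^n)\le n(\lambda+\epsilon).\tag{1}$$
Put $L_\infty=\inf_r L_r$. Asymptotically secure computability in $r$ rounds, as defined in [1], corresponds to $L_r=0$. Let $L_r^0$ be the infimum of $I(M;G)$ over $r$-round *zero-error* protocols, meaning protocols with $n=1$ that are always correct on all inputs.

We use two standard consequences of the factorization of $p(m|x,y)$. First, for independent inputs, the posterior after each round is a product $\mu_X\times\mu_Y$. Its factors are martingales, and only the speaker's factor changes in a round. Second, in a zero-error protocol, $f$ is constant on the support of each final posterior.

**Claim 1.** *For independent inputs, $L^0_{r+3}\le L_r\le L^0_r$.*

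The proof is in the Appendix.

**Theorem 1.** *There are absolute constants $C,T_0,\epsilon_0>0$ such that the following holds for all powers of two $T\ge T_0$ and $2\le q\le T$. There are independent uniform inputs on alphabets of size at most $T^{C\log q}$, a Boolean function $f$ with $P(F=1)\le 1/q$, and a function $g(x,y)=(g_1(x),g_2(y))$ such that*
$$L_{3T}\le L^0_{3T}\le \frac{C\log q}{q},\qquad L_r\ge\epsilon_0\ \text{ for all } r\le T/16.$$

**Corollary 1.** *Fix $0<\delta<\epsilon_0/2$ and $0<\gamma<1/2$. There is $c_\delta>0$ such that, for all large $\ell$, each of the following is realized by some problem with $\ell$-bit inputs.*

*(a) The inputs are independent and uniform, $f$ is Boolean, $L_\infty\le\delta$, and $L_r\ge\epsilon_0$ for $r\le 2^{c_\delta\ell}$.*

*(b) The inputs are independent and uniform, $L_\infty\le 2^{-\Omega(\ell^\gamma)}$, and $L_r=\Omega(\ell^{1-2\gamma})$ for $r\le 2^{\ell^\gamma}$.*

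*(c) $I(X;Y)\le\delta$, $f$ is Boolean, and the problem is asymptotically securely computable in finitely many rounds, but $L_r\ge\epsilon_0/2$ for $r\le 2^{c_\delta\ell}$.*

**Theorem 2.** *Let the inputs be independent, on alphabets of size at most $N$, where $N\ge2$. Let $f,g$ be arbitrary and $0<\epsilon<1/2$.*

*(a) $L_r\le L_\infty+\epsilon$ for some $r=O((N/\epsilon)^{10})$.*

*(b) If a deterministic zero-error protocol has $I(M;G)=\lambda$, then $L_r\le\lambda+\epsilon$ for some $r=O(\epsilon^{-1}\log^3(N/\epsilon))$.*

Corollary 1 and Theorem 2 are proved in the Appendix.

**Remark 1.** The lower bound uses the vanishing block error in (1), which is the correctness requirement of [1]. We do not treat a constant error per instance. We also leave open whether one can take $\delta=0$, or $g(x,y)=(x,y)$ with a constant gap $L_r-L_\infty$, in Corollary 1(a).

### B. The Example

We first construct a code whose two halves can be written into the users' posteriors only by a long conversation. We then construct a test for membership in this code. Finally, we choose $f$ so that computing it while hiding the test questions forces the users to pass the test.

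**The code.** Let $Q=2T^2$ and $P=[T]\times\mathbb F_Q\times\mathbb F_Q$, and let $\mathrm{Tr}:\mathbb F_Q\to\mathbb F_2$ be the trace. For $z\in\{0,1\}^{2T}$ and $j\in[2T]$, put
$$\psi_{z,j}(\omega,\rho)=(-1)^{z_j+\mathrm{Tr}\left(\rho\sum_{l<j}z_l\omega^l\right)}.$$
Define $\alpha_z,\beta_z\in\{\pm1\}^P$ by $\alpha_z(t,\cdot)=\psi_{z,2t-1}$ and $\beta_z(t,\cdot)=\psi_{z,2t}$. Inner products and norms are normalized as averages, and $\|\cdot\|$ denotes the $\ell_1$ norm.

Suppose $z$ and $z'$ first differ at $j^*$. Then $\langle\psi_{z,j},\psi_{z',j}\rangle$ is $1$ for $j<j^*$ and $-1$ for $j=j^*$. For $j>j^*$ it is the fraction of field elements that are roots of a nonzero polynomial of degree less than $2T$, so it lies in $[0,1/T]$. Pairing the indices $2t-1$ and $2t$ gives, for all $z,z'$,
$$|\langle\alpha_z,\alpha_{z'}\rangle-\langle\beta_z,\beta_{z'}\rangle|\le\eta:=3/T.\tag{2}$$
For $\xi,\zeta\in\mathbb R^P$, define the distance to the code by
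$$\Delta(\xi,\zeta)=\min_z\big(\|\xi-\alpha_z\|+\|\zeta-\beta_z\|\big).$$

**Claim 2.** *Let $(\xi_t,\zeta_t)_{t=0}^r$ be a martingale on a finite probability space, starting at $(0,0)$. Suppose $\xi$ changes only at odd times and $\zeta$ only at even times. If $r\le T/12$, then $\mathbb E\Delta(\xi_r,\zeta_r)\ge c_0:=1/20000$.*

*Proof.* We use Burkholder's inequalities [15]. If $(N_t)_{t=0}^r$ is a real martingale and $N'=v_0N_0+\sum_{t\ge1}v_t(N_t-N_{t-1})$ is its transform by constants $v_t\in[-1,1]$, then
$$\mathbb E|N'|^4\le81\,\mathbb E|N_r|^4,\qquad \lambda P(|N'|\ge\lambda)\le2\,\mathbb E|N_r|\quad(\lambda>0).$$

Let $Z$ attain the minimum in $\Delta(\xi_r,\zeta_r)$, and put $\nu=\mathbb E\Delta(\xi_r,\zeta_r)$. Let $\bar\alpha_t,\bar\beta_t$ be the conditional expectations of $\alpha_Z,\beta_Z$ at time $t$. Applying (2) to two conditionally independent copies of $Z$ gives
$$\big|\|\bar\alpha_t\|_2^2-\|\bar\beta_t\|_2^2\big|\le\eta.$$
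Since martingale increments are orthogonal,
$$\mathbb E\|\bar\alpha_t-\bar\alpha_{t-1}\|_2^2\le\mathbb E\|\bar\beta_t-\bar\beta_{t-1}\|_2^2+2\eta.$$
Define
$$\alpha^*=\bar\alpha_0+\sum_{t\ge2\text{ even}}(\bar\alpha_t-\bar\alpha_{t-1}),\qquad\beta^*=\sum_{t\text{ odd}}(\bar\beta_t-\bar\beta_{t-1}).$$
Using orthogonality again,
$$1=\mathbb E\|\bar\alpha_r\|_2^2\le\mathbb E\|\alpha^*\|_2^2+\mathbb E\|\beta^*\|_2^2+2r\eta.\tag{3}$$

For each $p\in P$, $\alpha^*(p)$ is a transform of $\bar\alpha(p)$, so its fourth moment is at most $81$. It is also a transform of $\bar\alpha(p)-\xi(p)$, because $\xi_0=0$ and $\xi$ does not move at even times. Hence $P(|\alpha^*(p)|\ge1/4)\le8\nu$ for uniform $p$. By Cauchy–Schwarz, $\mathbb E\|\alpha^*\|_2^2\le1/16+9\sqrt{8\nu}$. The same bound holds for $\beta^*$. As $2r\eta\le1/2$, (3) gives $18\sqrt{8\nu}\ge3/8$, so $\nu\ge c_0$. ∎

**Claim 3.** *If $d,e\in\{\pm1\}^P$ are independent random vectors, then $\Delta(\mathbb Ed,\mathbb Ee)\le5\,\mathbb E\Delta(d,e)+3\eta$.*

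*Proof.* Sign vectors satisfy $\|u-u'\|=1-\langle u,u'\rangle$. So (2) and the triangle inequality give, for every $z$,
$$\big|\|d-\alpha_z\|-\|e-\beta_z\|\big|\le\Delta(d,e)+\eta.\tag{4}$$
Let $\nu=\mathbb E\Delta(d,e)$. By independence, some fixed $d^*$ has $\mathbb E\Delta(d^*,e)\le\nu$. Hence some fixed $z$ has $\|d^*-\alpha_z\|\le\nu$. Applying (4) to $(d^*,e)$ gives $\mathbb E\|e-\beta_z\|\le2\nu+\eta$. Applying it to $(d,e)$ then gives $\mathbb E\|d-\alpha_z\|\le3\nu+2\eta$. The claim follows by convexity of the norm. ∎

**The test.** All colorings use the colors $\{1,2,3\}$. The following consequence of the PCP theorem for assignment testers is proved in the Appendix.

**Claim 4.** *There are a graph $(\mathcal V,\mathcal E)$ and a distribution $w$ on its edges with the following properties. The graph has size $T^{O(1)}$, and the weights have a common denominator $T^{O(1)}$. There is an edge $o=\{o_+,o_-\}$ with $w(o)\ge1/6$, and the other vertices include two disjoint copies $P_1,P_2$ of $P$. Moreover:*

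*(i) For each $z$, there is a proper coloring $\chi_z$ with $\chi_z(p)=\chi_z(o_{\alpha_z(p)})$ on $P_1$ and $\chi_z(p)=\chi_z(o_{\beta_z(p)})$ on $P_2$.*

*(ii) For any coloring $\chi$, let $s_\chi(p)=1$ if $\chi(p)=\chi(o_+)$, and $s_\chi(p)=-1$ otherwise. If the monochromatic edges have weight $\nu$, then $\Delta(s_\chi|_{P_1},s_\chi|_{P_2})=O(\nu)$.*

In the test, Alice has a question $a\in\mathcal V\cup\{\bot\}$ and a sign $d$. Bob has a question $b\in\mathcal E\cup P_2$, a sign $e$, and an ordered pair $v$ of distinct colors. *Bob's edge* is $b$ if $b\in\mathcal E$, and is $o$ otherwise. We fix an order on the ends of each edge and view $v$ as a proper coloring of Bob's edge.

To draw $(a,b)$ and define its *label*, choose one of three cases uniformly.

1. Draw $b$ from $w$, and let $a$ be a uniform end of $b$. The label is $v(a)$.
2. Let $b=o$, and let $a$ be uniform in $P_1$. The label is $v(o_d)$.
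3. Let $b$ be uniform in $P_2$, and let $a$ be uniform in $\{o_+,o_-,b\}$. The label is $v(a)$ if $a\ne b$, and $v(o_e)$ if $a=b$.

Finally, with probability $1/2$, replace $a$ by the blank question $\bot$ and the label by $1$. Let $\kappa$ be the law of $(a,b)$, with marginals $\kappa_A,\kappa_B$. On the support of $\kappa$, the label is a function of $(a,b,d,e,v)$.

**Claim 5.** *Let $d$ and $\chi$ be functions of $a$, and let $(e,v)$ be a function of $b$. If the label differs from $\chi(a)$ with $\kappa$-probability $\nu$, then $\Delta(d|_{P_1},e|_{P_2})\le C_1\nu$ for an absolute constant $C_1$.*

*Proof.* Since $\Delta\le4$, we may assume $\nu<1/72$. Then Bob's coloring for the question $b=o$ agrees with $\chi$ at both ends, so $\chi(o_+)\ne\chi(o_-)$. By case 1, the edges monochromatic under $\chi$ have weight at most $12\nu$. By case 2, $d=s_\chi$ outside a $6\nu$ fraction of $P_1$. By case 3, $e=s_\chi$ outside an $18\nu$ fraction of $P_2$. Now apply Claim 4(ii). ∎

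**The functions.** Let $k=K^2\log q$, where $K$ is a large absolute integer chosen below. Fix maps $\Phi_s:\{1,2,3\}^k\to[q]$, for $s\in[8^k]$, with the following property:

> (∗) Every set of at least $8qk$ strings is mapped onto $[q]$ by all but at most $3qk$ of the maps.

Such maps exist, since uniformly random maps violate (∗) with probability at most $3^{8qk^2}(8^kq\,\mathrm e^{-8k})^{3qk}<1$.

The inputs are
$$X=(A^k,S,D^k,U),\qquad Y=(B^k,E^k,V^k).$$
All components are independent. Here $A_i\sim\kappa_A$ and $B_i\sim\kappa_B$. The signs $D_i,E_i$, the color pairs $V_i$, the seed $S\in[8^k]$ and $U\in[q]$ are uniform. The hidden functions are
$$g_1(x)=(a^k,s),\qquad g_2(y)=b^k.$$

Call $a^k$ and $b^k$ *linked* if every $(a_i,b_i)$ is in the support of $\kappa$, and $a_i=b_i\in P_2$ for at least one $i$. Linked inputs have a string $\Lambda^k$ of labels. Define
$$f(x,y)=1\iff a^k,b^k\text{ are linked and }\Phi_s(\Lambda^k)=u.$$
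Clearly $P(F=1)\le1/q$.

To make the inputs uniform, represent each question as a function of a uniform index in a set of size $T^{O(1)}$. A user can privately sample the index given the question, so this does not change $L_r$ or $L_r^0$. The alphabets have size $T^{O(k)}$, as required.

### C. Proof of Theorem 1

<u>Upper bound</u>: The users run steps 1 and 2 below for all $i\in[k]$ in parallel.

1. They announce a string $z=z^{(i)}$, one bit per round. In round $2t-1$, if $a_i=(t,\omega,\rho)\in P_1$ for some $\omega,\rho$, Alice sends the bit that makes $\alpha_z(a_i)=d_i$. Otherwise she sends a fair bit. In round $2t$, Bob does the same with $b_i,P_2,\beta_z$ and $e_i$.
2. With his last bit, Bob sends the unique permutation $\sigma_i$ of the colors such that $\sigma_i\circ\chi_{z^{(i)}}$ equals $v_i$ on his edge.
3. Alice computes $\lambda_i=\sigma_i(\chi_{z^{(i)}}(a_i))$, with $\lambda_i=1$ if $a_i=\bot$. She announces whether $\Phi_s(\lambda^k)=u$. If not, both output $0$.
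4. Otherwise, each user announces the set of coordinates where its question lies in $P_2$. If the sets are disjoint, they output $0$. If not, they take the first common coordinate and exchange the bits of $a_i$ and $b_i$ one at a time, stopping with output $0$ at the first difference. If $a_i=b_i$, Alice sends $x$ and Bob returns $f(x,y)$.

If the questions are linked, Claim 4(i) shows in each case of the test that $\Lambda_i=\lambda_i$. So step 3 never errs. Step 4 stops early only on unlinked questions. Thus the protocol has zero error. It uses $2T+O(\log T)\le3T$ rounds.

Each of $d_i,e_i,v_i,u$ is used at most once in steps 1–3. Hence, given $G$ and the past, each bit in step 1 is fair, each permutation is uniform, and step 4 is entered with probability $1/q$. The transcript of steps 1–3 is therefore independent of $G$.

In the comparison in step 4, $b_i$ is uniform on $P_2$, whose size is a power of two. The comparison takes $O(1)$ bits on average and ends in equality with probability $1/|P|$. So step 4, when entered, has expected length $O(k)+O(k\log T)/|P|=O(k)$. Its entropy is at most its expected length, which gives $I(M;G)=O(k/q)$.

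<u>Lower bound</u>: Consider a product distribution $\mu_X\times\mu_Y$ on the inputs. Let $\theta$ be the sum of the total variation distances of $g_1(X)$ and $g_2(Y)$ from their prior laws.

Fix a coordinate $i$ and questions $a_{-i}$ for the other coordinates. Identifying $P_1$ and $P_2$ with $P$, define
$$\xi(p)=\frac{\mathbb E_{\mu_X}[D_i\,\mathbf 1\{A^k=(a_{-i},p)\}]}{\kappa_A^k(a_{-i},p)},\qquad p\in P_1,$$
$$\zeta(p)=\sum_{b_{-i}}\kappa^{k-1}(b_{-i}|a_{-i})\,\frac{\mathbb E_{\mu_Y}[E_i\,\mathbf 1\{B^k=(b_{-i},p)\}]}{\kappa_B^k(b_{-i},p)},\qquad p\in P_2.$$

**Claim 6.** *For sufficiently large absolute constants $K,T_0,C_2$, the following holds. If $f$ is constant on the support of $\mu_X\times\mu_Y$, then*
$$\mathbb E\Delta(\xi,\zeta)\le C_2\theta+c_0/2,$$
*where $i$ is uniform and $a_{-i}\sim\kappa_A^{k-1}$.*

We first deduce the lower bound. Take a zero-error protocol with at most $T/12$ rounds. The vector $\xi$ is linear in $\mu_X$, the vector $\zeta$ is linear in $\mu_Y$, and both vanish at the prior. So for each $(i,a_{-i})$, their values at the successive posteriors satisfy the hypotheses of Claim 2. Applying Claim 6 to the final posteriors gives
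$$c_0\le C_2\,\mathbb E\theta+c_0/2.$$
By Pinsker's inequality, $\mathbb E\theta\le2\sqrt{I(M;G)}$. Hence $I(M;G)\ge\epsilon_0:=(c_0/(4C_2))^2$. Since $T/16+3\le T/12$ for large $T$, Claim 1 gives the lower bound.

*Proof of Claim 6.* We use an auxiliary experiment in which the questions are correlated. Draw $(A^k,B^k)\sim\kappa^k$. Then independently draw $(S,D^k,U)$ from $\mu_X(\cdot|A^k)$ and $(E^k,V^k)$ from $\mu_Y(\cdot|B^k)$. Undefined conditional laws are fixed arbitrarily throughout.

In this experiment, put
$$\xi'(p)=\mathbb E[D_i|A_{-i}=a_{-i},A_i=p],\qquad\zeta'(p)=\mathbb E[E_i|A_{-i}=a_{-i},B_i=p].$$
The expressions for $\xi,\zeta$ differ from these only by the likelihood ratios $\mu_X(a^k)/\kappa_A^k(a^k)$ and $\mu_Y(b^k)/\kappa_B^k(b^k)$. We have $\kappa_A(p)\ge1/(6|P|)$ on $P_1$ and $\kappa_B(p)=1/(3|P|)$ on $P_2$. Therefore
$$\mathbb E\big(\|\xi-\xi'\|+\|\zeta-\zeta'\|\big)\le12\theta.\tag{5}$$
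So it suffices to bound $\mathbb E\Delta(\xi',\zeta')$, which is at most $4$.

Under the prior, the questions are linked with probability at most $k/|P|\le1/2$. If $f=1$ on the support, it follows that $\theta\ge1/2$, and we are done. Assume from now on that $f=0$ on the support.

*Step 1: The labels lie in short lists.* Let $\mathcal L(a^k,d^k)$ be the set of label strings produced by those $y$ in the support of $\mu_Y$ whose questions are linked to $a^k$. If $(a^k,s,d^k,u)$ is in the support of $\mu_X$, then $f=0$ implies
$$u\notin\Phi_s(\mathcal L(a^k,d^k)).\tag{6}$$

Call $s$ *exceptional* for $a^k$ if, for some $d^k$, this list has at least $8qk$ strings but is not mapped onto $[q]$ by $\Phi_s$. By (∗), the fraction of exceptional seeds is at most $2^k\cdot3qk/8^k\le3k2^{-k}$.

In the experiment, $(A^k,S)$ is within distance $2\theta$ of its prior law. With probability at least $1-\theta$, both inputs lie in the supports of $\mu_X,\mu_Y$. The questions are unlinked with probability $(17/18)^k$. By (6), $\Lambda^k$ therefore lies in $\mathcal L(A^k,D^k)$, and this list has fewer than $8qk$ strings, except with probability at most
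$$\theta':=3\theta+3k2^{-k}+(17/18)^k.$$
Consequently, for every $J\subseteq[k]$,
$$H(\Lambda_J|A^k,D^k)\le\log(16qk)+2\theta'|J|.\tag{7}$$

*Step 2: One label is predictable.* Let $j_0=K\log q$. Order the coordinates randomly and choose $j$ uniformly in $\{0,\dots,j_0-1\}$. Let $J$ consist of the first $j$ coordinates, and let $i$ be the next one. Put
$$R=(A_{-i},B_J,E_J,V_J).$$
Entropies below are computed for fixed $(J,i)$ and then averaged.

Given $A^k$, the string $D^k$ is independent of Bob's input. Also, $\Lambda_i$ depends on $D^k$ only through $D_i$, and $\Lambda_J$ is a function of $(R,D^k)$. Hence
$$H(\Lambda_i|R,A_i,D_i)=H(\Lambda_i|R,A_i,D^k)\le H(\Lambda_i|A^k,D^k,\Lambda_J).$$
By the chain rule and (7), the average of the last term is at most
$$\nu_1:=\frac{6+2\log K}{K}+2\theta'.$$
Every distribution $p$ satisfies $1-\max_t p(t)\le H(p)$. So the best guess of $\Lambda_i$ from $(R,A_i,D_i)$ errs with average probability at most $\nu_1$.

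*Step 3: The questions in coordinate $i$ are nearly independent of $R$.* Given $(A^k,B_J)$, the variables $B_i$ with $i\notin J$ are independent. Therefore
$$\sum_{i\notin J}I(B_i;E_J,V_J|A^k,B_J)\le H(E_J,V_J)\le4j_0.$$
The event $A_i=\bot$ has probability $1/2$ and is independent of $(A_{-i},B^k,E^k,V^k)$. Hence the $i$th term of the sum is at least
$$\tfrac12I(B_i;E_J,V_J|A_{-i},B_J)=\tfrac12I(B_i;R).$$
Also, $A_i-B_i-R$ is a Markov chain. So $I(A_i,B_i;R)$ is at most $8j_0/(k-j_0)=8/(K-1)$ on average. By Pinsker's inequality, the law of $(A_i,B_i,R)$ is within average total variation distance
$$\nu_2:=\sqrt{8/(K-1)}$$
of $\kappa\times p_R$.

*Step 4: Extracting a strategy for the test.* Given $(J,i,R)$, make the following independent draws.

- For each question $a$, draw $d(a)$ from the law of $D_i$ given $(A_{-i},A_i=a)$.
- For each question $b$, draw $(e(b),v(b))$ from the law of $(E_i,V_i)$ given $(R,B_i=b)$.

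Let $\chi(a)$ be the guess from Step 2, evaluated at $(R,a,d(a))$.

In the auxiliary experiment, $D_i$ and $(E_i,V_i)$ are independent given $(R,A_i,B_i)$, and have exactly these conditional laws. Testing our strategy on a fresh pair from $\kappa$ thus changes only the joint law of $R$ and the two questions. By Steps 2 and 3, the test fails with average probability at most $\nu_1+\nu_2$. Restricting $d$ to $P_1$ and $e$ to $P_2$, Claim 5 gives
$$\mathbb E\Delta(d,e)\le C_1(\nu_1+\nu_2).$$

Now condition only on $(i,A_{-i})$. Then $d$ and $e$ are independent, and the mean of $d$ is $\xi'$. The mean of $e(p)$ differs from $\zeta'(p)$ only in that $R$ is drawn without conditioning on $B_i=p$. By Step 3 and $\kappa_B(p)=1/(3|P|)$, the mean of $e$ is within average $\ell_1$ distance $6\nu_2$ of $\zeta'$. Claim 3 now yields
$$\mathbb E\Delta(\xi',\zeta')\le5C_1(\nu_1+\nu_2)+3\eta+6\nu_2.$$
Choose $K$ large and then $T_0$ large. Since $k\ge K^2$, the right side is at most $30C_1\theta+c_0/2$, uniformly in $q$. Together with (5), this proves Claim 6 and completes the proof of Theorem 1. ∎

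## III. Privacy Against Users Themselves

Suppose instead that $g_2(y)$ must be hidden from Alice and $g_1(x)$ from Bob, beyond what follows from their own input and the output. Write $G^n=(G_1^n,G_2^n)$. Define $L'_r$ as in (1), with the leakage replaced by
$$I(M;G_2^n|X^n,F^n)+I(M;G_1^n|Y^n,F^n).$$
By Fano's inequality, conditioning on the actual outputs instead of $F^n$, as in [1], gives the same $L'_r$.

**Theorem 3.** *For the problems of Theorem 1 with $q$ larger than an absolute constant, $L'_{3T}=O((\log q)/q)$ and $L'_r\ge\epsilon_0/2$ for all $r\le T/16$.*

*Proof.* The inputs are independent, both unconditionally and given $M$. Hence
$$I(M;G_2^n|X^n)+I(M;G_1^n|Y^n)=I(M;G_2^n)+I(M;G_1^n)=I(M;G^n).$$
Conditioning on $F^n$ changes each term on the left by at most $H(F^n)\le nh(1/q)$. So $L_r-2h(1/q)\le L'_r\le L_r+2h(1/q)$, and Theorem 1 applies. ∎

## Appendix

*Proof of Claim 1.* The second inequality follows by running a zero-error protocol on each instance.

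For the first, we use a three-round *completion* for a public rectangle on which $f$ is constant. The first speaker sends its input if it lies outside its side of the rectangle. The second sends its input if it lies outside its side, or if the first sent an input. The first then sends its input if the second did. All other messages are blank. Both users learn $f$, and on the rectangle all three messages are blank.

Take a protocol satisfying (1). The $G_t$ are independent, so $I(M;G_t)\le\lambda+\epsilon$ for some $t$. Because the inputs are independent, the users can privately sample all other instances. This gives a protocol for one instance with error at most $\epsilon$.

Put $\tau=\epsilon^{1/3}$. For each transcript, consider the rectangle $\{x:\mu_X(x)\ge\tau\}\times\{y:\mu_Y(y)\ge\tau\}$. If the conditional error given the transcript is below $\tau^2/2$, then each pair in this rectangle has conditional error below $1/2$. Given the transcript, each user's output law depends only on its own input. So $f$ is constant along the rows and columns of the rectangle, and hence on it. For all other transcripts, use the empty rectangle.

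Append the completion. The resulting protocol has zero error. The added messages lie in a fixed finite set and are blank except with probability at most $(|\mathcal X|+|\mathcal Y|)\tau+2\epsilon/\tau^2$. Their entropy therefore tends to $0$ with $\epsilon$. ∎

*Proof of Claim 4.* We use the assignment tester theorem [16, Section 9], with its constant-size constraints written as clauses. There is an absolute $\gamma_0>0$ such that every Boolean circuit has a 3CNF formula of polynomial size, in the input variables and auxiliary variables, with two properties:

- Each accepted input extends to a satisfying assignment.
- If an input is at relative Hamming distance $\rho$ from the accepted inputs, then each extension violates at least a $\gamma_0\rho$ fraction of the clauses.

Apply this to a circuit accepting exactly the pairs $(\alpha_z,\beta_z)$, with $+1$ representing true. Size $T^{O(1)}$ suffices: read $z$ from the positions $(t,0,0)$, re-encode it, and compare.

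Now use the standard reduction to 3-coloring [21]. It has a palette triangle $\{o_+,o_-,o_0\}$, a triangle $\{p,\neg p,o_0\}$ for each variable $p$, and a constant-size gadget for each clause. When the triangles are properly colored, a gadget can be properly colored exactly when one of its literals has the color of $o_+$. Let $P_1,P_2$ be the vertices of the input variables. This gives (i).

Let $w$ choose a uniform palette edge with probability $1/2$. Otherwise it chooses a uniform clause, and then a uniform edge of its gadget and variable triangles. For (ii), we may assume $\nu<1/6$, so the palette is properly colored. Declare a variable true if it has the color of $o_+$. Every violated clause has a monochromatic edge in its gadget or variable triangles. So an $O(\nu)$ fraction of clauses is violated, and the input is $O(\nu)$-close to an accepted one. ∎

*Proof of Corollary 1.* For (a), fix $q$ with $C(\log q)/q\le\delta$ and take $T$ as large as the input length permits.

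For (b), let $q=T$ be the least power of two that is at least $16\cdot2^{\ell^\gamma}$. Treat $\lfloor\ell/(C\log^2T)\rfloor$ independent copies of the problem as one instance. A block code for the new problem is a block code for the old one, so both bounds are multiplied by the number of copies.

For (c), give both users an additional common symbol, independent of everything else. It is a fair bit with probability $\pi$ and an erasure otherwise, where $\pi>0$ and $h(\pi)+\pi\le\delta$. Without these symbols, Alice could generate them and publish them with her first message, at an extra leakage of at most $\delta$ per instance. So $L_r\ge\epsilon_0-\delta$ for $r\le T/16$.

Fix $q$ so large that step 4 of our protocol uses fewer than $\pi$ bits per instance on average, and choose $T$ as in (a). Run $n$ copies in parallel. Encrypt all messages of step 4 with the unerased bits as a one-time pad, aborting if these run out. The abort probability tends to $0$. Beyond steps 1–3, the eavesdropper sees only uniform bits, their number in each round, and any abort. Thus $I(M;G^n)=O(T\log n)=o(n)$. ∎

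*Proof of Theorem 2.*

<u>Part (a)</u>: We combine the concavity viewpoint of [8] with smoothing of a value function, as in the numerical analysis of Bellman equations [22].

Pad both alphabets to size $N$, and represent distributions by their first $N-1$ coordinates. Put $H_0=2\log N$. Let $\Psi_r(\mu,\mu')$ be the supremum of $H(G|M)$ over $r$-round zero-error protocols under $\mu\times\mu'$. For an integer $r_0$, put
$$\Psi=\frac1{r_0}\sum_{j=1}^{r_0}\Psi_{2j+2}.$$
If $\mu=(\mu_++\mu_-)/2$, Alice can send a fair bit with posteriors $\mu_\pm$. So $\Psi_{r+2}(\mu,\mu')$ is at least the average of $\Psi_r(\mu_\pm,\mu')$. Summing over $r$ and telescoping gives
$$\Psi(\mu_+,\mu')+\Psi(\mu_-,\mu')-2\Psi(\mu,\mu')\le2H_0/r_0.\tag{8}$$
The same holds in the second argument.

Let $\Theta,\Theta'$ have independent coordinates, each with a fixed smooth bump density rescaled to $[1/(4N),3/(4N)]$. For $0<\sigma\le1/4$, put
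$$\tilde\Psi(\mu,\mu')=\mathbb E\,\Psi\big((1-\sigma)\mu+\sigma\Theta,\ (1-\sigma)\mu'+\sigma\Theta'\big).$$
This is defined, and satisfies (8), for arguments within distance $\sigma/(4N)$ of the simplex. On the simplex, the perturbation changes the input law by at most $2\sigma$ in total variation. Continuity of conditional entropy gives $|\tilde\Psi-\Psi|\le2\sigma H_0+h(2\sigma)$ there. Choose $\sigma$ of order $\epsilon/\log(N/\epsilon)$ so that this is at most $\epsilon$.

By differentiating the density, the third derivatives of $\tilde\Psi$ along unit directions in either argument are bounded by $\Gamma=C'H_0N^{9/2}\sigma^{-3}$, for an absolute $C'\ge4$. Apply Taylor's formula to (8) with step $\tau=\epsilon/\Gamma$, and take $r_0=\lceil3H_0\Gamma^2/\epsilon^3\rceil$. The second derivatives along these directions are at most
$$\frac{2H_0}{r_0\tau^2}+\frac{\Gamma\tau}{3}\le\epsilon.$$
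Hence $\tilde\Psi-\frac\epsilon2(|\mu|^2+|\mu'|^2)$, with the usual Euclidean norm, is concave in each argument on the simplex.

Take any zero-error protocol. At each final posterior, $\Psi$ is at least the posterior entropy of $G$, by the completion in the proof of Claim 1. Jensen's inequality, applied round by round, gives at the prior
$$\Psi_{2r_0+2}\ge\Psi\ge H(G|M)-3\epsilon.$$
By Claim 1, $L_{2r_0+2}\le L_\infty+3\epsilon$. Finally, $r_0=O((N/\epsilon)^9\log^9(N/\epsilon))$. Replace $\epsilon$ by $\epsilon/3$.

<u>Part (b)</u>: We may assume full support. Fix a small $\theta>0$ and put $\tau=\theta/\ln(N^2/\theta)$. We simulate the protocol tree in phases of $O(1)$ rounds.

From the current node $u$, follow the path of descendants having probability at least $(1-\tau)P(u)$, and let $u'$ be its last node. Each user announces whether its input lies in its side of the rectangle of $u'$.

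- If both say yes, they send the message at $u'$, or stop if it is a leaf.
- If exactly one says no, that user knows the first node off the path that the protocol reaches, and names it.
- If both say no, they exchange inputs.

They also exchange inputs if they have not finished after $j_0=\lceil\tau^{-1}\ln(N^2/\theta)\rceil$ phases.

By independence, the third case occupies at most a $\tau^2$ fraction of the probability of the rectangle of $u$. The possible starting nodes of a given phase have disjoint rectangles, so there are at most $N^2$ of them. Each continuing phase multiplies the node probability by at most $1-\tau$. Thus inputs are exchanged with probability at most
$$j_0\tau^2+N^2(1-\tau)^{j_0}\le3\theta.$$

When inputs are not exchanged, the new transcript $M'$ is determined by the old transcript $M$. In all cases $M'$ is determined by the inputs. Hence
$$I(M';G)\le I(M;G)+H(M'|M)\le\lambda+h(3\theta)+6\theta\log N.$$
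Taking $\theta$ to be a small multiple of $\epsilon/\log(N/\epsilon)$ gives the result. ∎

## References

[1] G. R. Kurri and V. M. Prabhakaran, "Secure computation to hide functions of inputs," arXiv:2005.05111, 2020.

[2] H. Tyagi, P. Narayan, and P. Gupta, "When is a function securely computable?" *IEEE Trans. Inf. Theory*, 2011.

[3] H. Tyagi, "Distributed function computation with confidentiality," arXiv:1204.2518, 2012.

[4] E. Kushilevitz, "Privacy and communication complexity," *SIAM J. Discrete Math.*, 1992.

[5] J. Feigenbaum, A. D. Jaggard, and M. Schapira, "Approximate privacy: Foundations and quantification," *ACM Trans. Algorithms*, 2014.

[6] A. Ada, A. Chattopadhyay, S. Cook, L. Fontes, M. Koucký, and T. Pitassi, "The hardness of being private," *ACM Trans. Comput. Theory*, 2014.

[7] S. Basu, H. A. Khorasgani, H. K. Maji, and H. H. Nguyen, "Randomized functions with high round complexity," *TCC*, 2023.

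[8] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," *IEEE Trans. Inf. Theory*, 2013.

[9] M. Braverman, A. Garg, D. Pankratov, and O. Weinstein, "From information to exact communication," *STOC*, 2013.

[10] M. Braverman and J. Schneider, "Information complexity is computable," arXiv:1502.02971, 2015.

[11] N. Golowich and M. Sudan, "Round complexity of common randomness generation: The amortized setting," arXiv:1909.00323, 2019.

[12] G. Kol, "Interactive compression for product distributions," *STOC*, 2016.

[13] A. A. Sherstov, "Compressing interactive communication under product distributions," *SIAM J. Comput.*, 2018.

[14] N. Alon, O. Goldreich, J. Håstad, and R. Peralta, "Simple constructions of almost $k$-wise independent random variables," *Random Struct. Algorithms*, 1992.

[15] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Ann. Probab.*, 1984.

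[16] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.

[17] O. Goldreich, S. Micali, and A. Wigderson, "Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems," *J. ACM*, 1991.

[18] U. Feige and J. Kilian, "Zero knowledge and the chromatic number," *J. Comput. Syst. Sci.*, 1998.

[19] U. Feige and J. Kilian, "Two-prover protocols—low error at affordable rates," *SIAM J. Comput.*, 2000.

[20] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[21] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theor. Comput. Sci.*, 1976.

[22] N. V. Krylov, "On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients," *Probab. Theory Relat. Fields*, 2000.
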